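\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bk}{\boldsymbol{k}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Trigonometric polynomials with coefficients 0 and 1\\ are dense in measure}
\author{Claude}
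\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dimension-incremental sparse FFTs detect frequencies by testing whether a trigonometric polynomial exceeds a threshold at a random point. K\"ammerer, Potts and Volkmer asked which conditions on the Fourier coefficients make this test reliable. We show that the detection probability has no positive lower bound independent of the sparsity, even if all non-zero coefficients equal one. In other words, sums of distinct exponentials can tend to zero almost everywhere. For at most $s$ terms and the threshold $\exp(-(\log s)^\beta)$, $1/2\le\beta<1$, the smallest detection probability is $(\log s)^{\beta-1+o(1)}$.

We deduce that every measurable function with $f(-x)=\overline{f(x)}$ is an almost everywhere limit of polynomials with coefficients $0$ and $1$, and also of Littlewood polynomials, whose coefficients are all $\pm1$. Moreover, every such function is almost everywhere the radial limit of a power series, and the Ces\`aro sum of a trigonometric series, with either kind of coefficients. These are two-valued versions of the representation theorems of Lusin--Privalov and Menshov. The underlying frequency sets are sums of rank-1 lattices of distinct prime sizes.
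\end{abstract}

\section{Introduction}

Evaluation at a random point is a basic way to decide whether a trigonometric polynomial vanishes. In the presence of noise, the value has to be compared with a threshold, and one needs to know how often a non-zero polynomial stays below it. This problem governs the cost of the dimension-incremental sparse FFT, cf.\ \cite{PV,KPV}. For a polynomial with $s$ terms and a threshold equal to a third of the smallest modulus of a non-zero coefficient, \cite[Lemma~4.1]{KPV} gives a detection probability of at least $2/(3s)$. The resulting factor $s$ in the complexity is still present in \cite{KKV}. In the experiments of \cite{KPV}, a small constant number of random points was sufficient, and \cite[Section~4.2]{KPV} asks which conditions on the Fourier coefficients lead to better bounds.

In this paper, we study the most restrictive condition on the values of the coefficients, namely that all non-zero ones are equal. We write $\T:=\R/\Z$, $e(x):=\exp(2\pi\mathrm{i}x)$, and
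\[
p_I(\bx):=\sum_{\bk\in I}e(\bk\cdot\bx),\qquad \bx\in\T^d,
\]
for a finite non-empty frequency index set $I\subset\Z^d$. The polynomials $p_I$ are called \emph{idempotents}. A bound independent of the sparsity would mean that there is a constant $c>0$ such that every idempotent satisfies $|p_I|\ge c$ on a set of measure at least $c$.

Several classical results point towards such a bound. The $L_1$ norm of $p_I$ is at least $c\log|I|$ by the solution of Littlewood's conjecture \cite{Ko,MPS}, and the geometric mean of $|p_I|$ is at least one. In \cite{BE}, it was shown that on every arc of length $a$, a non-zero polynomial with coefficients in $\{-1,0,1\}$ has maximal modulus at least $\exp(-C/a)$, whatever its degree. Power series with finitely many different coefficients are rigid as well. Such a series is a rational function if it can be continued across the unit circle \cite{Sz}, or if it is bounded in one sector of the disk \cite{DS}. On the other hand, the estimates for small values of sparse polynomials in \cite{La,Na} deteriorate with $s$ and do not decide the question.

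The situation is different if the coefficients may take infinitely many values. Every measurable function is almost everywhere the sum of a trigonometric series \cite{Me} and the radial limit of a power series \cite{LP,KK}. Polynomials with integer coefficients can be small on most of the circle, cf.\ \cite{Fe}. The closest earlier result that we know is due to Borodin and Konyagin \cite{BK}, who constructed trigonometric polynomials with \emph{positive integer} coefficients that converge to zero almost everywhere. Uniform convergence for this class is studied in the recent preprint \cite{UV}. In these statements, the coefficients are not bounded. For idempotents, Bonami and R\'ev\'esz \cite{BR} showed that an $L_p$ norm can be concentrated on a small set. This makes $|p_I|$ small relative to its norm, but not in absolute terms.

We show that the constant $c$ does not exist. Let $\PP$ denote the Lebesgue measure on $\T^d$, and let
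\[
\DD(s,\delta):=\inf\big\{\PP(|p_I|\ge\delta)\colon d\in\N,\ I\subset\Z^d,\ 1\le|I|\le s\big\}
\]
be the worst case detection probability. In Theorem~\ref{thm:small}, we prove
\begin{equation}\label{eq:sharp}
\DD\big(s,\exp(-(\log s)^\beta)\big)=(\log s)^{\beta-1+o(1)}\qquad\text{as }s\to\infty,\quad \tfrac12\le\beta<1.
\end{equation}
The lower bound is a standard consequence of Jensen's formula, and the upper bound is new. In particular, there are sets $I\subset\{0,\ldots,s-1\}$ with $|p_I|<\exp(-\sqrt{\log s})$ outside a set of measure $(\log s)^{-1/2+o(1)}$.

The main consequence is that two coefficient values suffice to represent measurable functions. A limit of polynomials with real coefficients necessarily satisfies $f(-\bx)=\overline{f(\bx)}$, and this turns out to be the only restriction. In Theorem~\ref{thm:dense}, we prove that the idempotents are dense, with respect to convergence in measure, among all measurable functions with this symmetry. For $d=1$ and each such $f$, Corollary~\ref{cor:littlewood} and Theorem~\ref{thm:series} provide signs $a_{n,k},b_k,c_k\in\{-1,1\}$ such that
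\[
f(x)=\lim_{n\to\infty}\sum_{k=0}^n a_{n,k}\,e(kx)
=\lim_{\rho\uparrow1}\sum_{k=0}^\infty b_k\,\rho^k e(kx)
=\lim_{n\to\infty}\sum_{|k|<n}\Big(1-\frac{|k|}{n}\Big)c_k\,e(kx)
\]
for almost all $x$. The same holds with coefficients in $\{0,1\}$. For instance, there is a power series with coefficients $\pm1$ whose radial limit is zero almost everywhere.

The paper is organized as follows. Section~\ref{sec:pre} recalls the detection step and collects the tools. In Section~\ref{sec:method}, we construct the frequency index sets. Section~\ref{sec:theory} contains their analysis, the representation theorems, and the consequence for the sparse FFT. Section~\ref{sec:conc} gives a summary.

\section{Prerequisites}\label{sec:pre}

Logarithms are natural, $\N:=\{1,2,\ldots\}$, and $\|x\|$ is the distance from $x$ to the nearest integer. We use $\PP$ and $\EE$ also for probabilities and expectations that involve further random choices.

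\subsection{Detection probability}\label{sec:pre:detection}

Let $p$ be a trigonometric polynomial on $\T^d$, written as
\[
p(\bx)=\sum_{k_1}g_{k_1}(x_2,\ldots,x_d)\,e(k_1x_1).
\]
The first step of \cite[Algorithm~3]{KPV} evaluates the projected coefficients $g_{k_1}$ at $r$ independent, uniformly distributed points, where $r$ is the number of \emph{detection iterations}. A component $k_1$ is kept only if $|g_{k_1}|\ge\delta$ at one of these points. Components that are missed here cannot be recovered in later steps.

The following lower bound uses a well-known argument, which is applied to spectral measures in \cite{Lu}, for example.

\begin{lemma}\label{lem:jensen}
Let $g\not\equiv0$ be a trigonometric polynomial on $\T^d$ whose non-zero coefficients have modulus at least one. Then $\int_{\T^d}\log|g|\ge0$, and
\[
\PP(|g|\ge\delta)\ge\frac{\log(1/\delta)}{\log(\|g\|_\infty/\delta)}\qquad\text{for }0<\delta<1.
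\]
\end{lemma}

\begin{proof}
Write $g=\sum_k g_k(x_2,\ldots,x_d)e(kx_1)$, and let $k_0$ be the smallest index with $g_{k_0}\not\equiv0$. Jensen's formula gives $\int_\T\log|g|\,\mathrm{d}x_1\ge\log|g_{k_0}|$, so the first claim follows by induction on $d$. With $P:=\PP(|g|\ge\delta)$, we obtain $0\le(1-P)\log\delta+P\log\|g\|_\infty$, which is the second claim.
\end{proof}

\subsection{Tools from analysis and number theory}

The function
\begin{equation}\label{eq:phi}
\varphi(x):=\log|1-e(x)|=-\sum_{k=1}^\infty\frac{\cos(2\pi kx)}{k}
\end{equation}
belongs to $L_q(\T)$ for all $q<\infty$, and the series converges in $L_2(\T)$. The factorization of $1-\zeta^M$ yields
\begin{equation}\label{eq:phisum}
\sum_{j=0}^{M-1}\varphi(x+j/M)=\varphi(Mx),\qquad M\in\N.
\end{equation}
We often use that $x\mapsto kx$ preserves the measure on $\T$ for each integer $k\neq0$.

For $a,b\colon\N\to\R$, the Dirichlet convolution is $(a*b)(n):=\sum_{k\mid n}a(k)b(n/k)$. The convolution inverse of $\iota(k):=1/k$ is $(\mu\iota)(k)=\mu(k)/k$, where $\mu$ is the M\"obius function. The number $\tau(n)$ of divisors of $n$ satisfies
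\begin{equation}\label{eq:divisor}
\tau(n)\le C_\alpha n^\alpha\qquad\text{for every }\alpha>0,
\end{equation}
cf.\ \cite[Theorem~315]{HW}.

For independent real random variables $\xi_1,\ldots,\xi_L$ with mean zero and for $q\ge2$, the Marcinkiewicz--Zygmund inequality \cite[Section~10.3]{CT} and H\"older's inequality give
\begin{equation}\label{eq:mz}
\EE\Big|\sum_{\ell=1}^L\xi_\ell\Big|^q\le C_q\,L^{q/2-1}\sum_{\ell=1}^L\EE|\xi_\ell|^q .
\end{equation}
We also need Mergelyan's theorem \cite[Theorem~20.5]{Ru}. It states that on a compact subset of $\C$ with connected complement, every continuous function that is holomorphic in the interior is a uniform limit of polynomials.

Finally, $\HH_d$ denotes the real vector space of measurable functions $f\colon\T^d\to\C$ with $f(-\bx)=\overline{f(\bx)}$ almost everywhere, equipped with convergence in measure. The trigonometric polynomials with real coefficients are dense in $\HH_d$. Indeed, the truncations $f\cdot1_{\{|f|\le B\}}$ converge to $f$ in measure, belong to $L_2(\T^d)$, and have real Fourier coefficients.

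\section{Method}\label{sec:method}

A product of many factors $1-e(zx)$ with suitably chosen $z\in\N$ can be small on most of the torus, but it has large coefficients of both signs. We show that, after a dilation, each factor can be divided by another binomial in such a way that the product becomes an idempotent. The logarithms of these denominators are nearly independent and largely cancel each other.

\subsection{Algorithm}

Let $M_1,\ldots,M_L$ be distinct primes, $M:=M_1\cdots M_L$, and $z_\ell\in\{1,\ldots,M_\ell-1\}$. We add the nodes $j_\ell z_\ell/M_\ell$ of $L$ one-dimensional rank-1 lattices \emph{without} reducing them modulo one, and we use the rescaled sums as frequencies,
\begin{equation}\label{eq:I}
I(z_1,M_1,\ldots,z_L,M_L):=\Big\{M\sum_{\ell=1}^L\frac{j_\ell z_\ell}{M_\ell}\colon j_\ell\in\{0,\ldots,M_\ell-1\}\Big\}\subset\Z.
\end{equation}
Modulo $M$, this is the usual decomposition given by the Chinese remainder theorem, which also embeds a multiple rank-1 lattice into a single one, cf.\ \cite[Section~3]{Kae}.

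\begin{lemma}\label{lem:product}
The set $I$ in \eqref{eq:I} has $M$ elements, and $0\in I\subset[0,M\sum_\ell z_\ell)$. For irrational $x$, we have
\begin{equation}\label{eq:product}
p_I(x)=\prod_{\ell=1}^L\frac{1-e(z_\ell Mx)}{1-e(z_\ell Mx/M_\ell)}.
\end{equation}
\end{lemma}

\begin{proof}
The element that belongs to $(j_1,\ldots,j_L)$ is congruent to $j_\ell z_\ell M/M_\ell$ modulo $M_\ell$. Since $z_\ell M/M_\ell$ is coprime to $M_\ell$, this element determines every $j_\ell$. Hence, the $M$ sums are distinct, and $p_I$ is the product of the $L$ geometric sums in \eqref{eq:product}. The inclusion is immediate from \eqref{eq:I}.
\end{proof}

We choose the generators $z_\ell$ at random. In view of the numerator in \eqref{eq:product}, we need weights $m(z)\ge0$ for which $\sum_z m(z)\varphi(zx)$ is negative for most $x$. For $0<\eta\le1/12$ and $A\in\N$, we set $K:=A^\eta$, $X:=A^4$, and
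\[
w(t):=\Big(1+\frac{t^2}{A^2}\Big)^{-(1-\eta)/2},\qquad
\lambda(k):=\begin{cases}1/k,&1\le k\le K,\\ -1/k,&K<k\le K^3,\\ 0,&k>K^3,\end{cases}
\]
for $t\in\R$ and $k\in\N$. The weights and their sum are defined by
\begin{equation}\label{eq:weights}
m:=(\mu\iota)*\lambda*w,\qquad S:=\sum_{z=1}^X m(z).
\end{equation}
The factor $\mu\iota$ removes the higher harmonics in \eqref{eq:phi}. The sequence $\lambda$ has a negative sum, which produces the required sign. It agrees with $\iota$ up to $K$, which keeps the weights positive.

\begin{algorithm}[ht]
\caption{Construction of an idempotent that is small on most of $\T$.}\label{alg}
\textbf{Input:} sparsity $s$, threshold $\delta\in(0,1)$, parameter $\gamma\in(0,1/2)$
\begin{algorithmic}[1]
\STATE Set $T:=\log s$, $\theta:=\max\{\log(1/\delta),\sqrt T\}$, and $\eta:=\gamma/12$.
\STATE If $\theta>T^{1-\gamma}$, return $I:=\{0\}$.
\STATE Set $A:=\lfloor T^{1-5\eta}/\theta\rfloor$ and $L:=\lfloor T/(4\log T)\rfloor$.
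\STATE Choose distinct primes $M_1,\ldots,M_L\in(T^2,T^3]$.
\STATE Draw $z_1,\ldots,z_L\in\{1,\ldots,X\}$ independently with probabilities $m(z)/S$, cf.\ \eqref{eq:weights}.
\end{algorithmic}
\textbf{Output:} frequency index set $I:=I(z_1,M_1,\ldots,z_L,M_L)$
\end{algorithm}

\subsection{Positivity of the weights and number of frequencies}

We check that Algorithm~\ref{alg} is well defined for large $s$. The definition of $w$ yields
\begin{equation}\label{eq:w}
w(n)\le(A/n)^{1-\eta}\qquad\text{and}\qquad w(n/k)\le k^{1-\eta}w(n)\qquad\text{for }k,n\in\N.
\end{equation}

\begin{lemma}\label{lem:positive}
Let $0<\eta\le1/12$, and let $A$ be sufficiently large depending on $\eta$. Then $0<m(n)\le2w(n)$ for $1\le n\le X$, and $S\le A^{1+4\eta}$.
\end{lemma}

\begin{proof}
We have $m=\kappa*w$ with $\kappa:=(\mu\iota)*\lambda$. Since $\lambda=\iota$ on $[1,K]$, we get $\kappa(1)=1$ and $\kappa(k)=0$ for $1<k\le K$. Moreover, $|\kappa(k)|\le\tau(k)/k$ for all $k$. By \eqref{eq:w},
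\[
|m(n)-w(n)|\le\sum_{k\mid n,\ k>K}\frac{\tau(k)}{k}\,k^{1-\eta}w(n)\le\tau(n)^2A^{-\eta^2}w(n).
\]
For $n\le A^4$ and large $A$, the right-hand side is at most $w(n)/2$ due to \eqref{eq:divisor}. This proves the first claim. Consequently,
\[
S\le2A^{1-\eta}\sum_{n\le X}n^{-1+\eta}\le\frac2\eta\,A^{1+3\eta}\le A^{1+4\eta}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:size}
Let $s$ be sufficiently large depending only on $\gamma$. Then Algorithm~\ref{alg} is well defined, and its output satisfies $0\in I\subset\{0,\ldots,s-1\}$.
\end{lemma}

\begin{proof}
We may assume $\sqrt T\le\theta\le T^{1-\gamma}$. Then
\begin{equation}\label{eq:A}
\lfloor T^{7\eta}\rfloor\le A\le\sqrt T ,
\end{equation}
so Lemma~\ref{lem:positive} applies and $z_\ell\le X\le T^2<M_\ell$. By the prime number theorem, the interval $(T^2,T^3]$ contains at least $L$ primes. Lemma~\ref{lem:product} gives $\max I<T^{3L}\cdot LT^2\le T^{4L}\le s$.
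\end{proof}

\section{Theoretical results}\label{sec:theory}

We analyze Algorithm~\ref{alg} in Section~\ref{sec:small}. Afterwards, we pass from the approximation of zero to arbitrary functions in Section~\ref{sec:dense} and to series in Section~\ref{sec:series}. In Section~\ref{sec:sfft}, we return to the sparse FFT.

\subsection{Idempotents that are small on most of the torus}\label{sec:small}

First, we estimate the mean contribution of one numerator in \eqref{eq:product},
\[
U(x):=\frac1S\sum_{z=1}^X m(z)\,\varphi(zx).
\]

\begin{lemma}\label{lem:mean}
Let $0<\eta\le1/12$, and let $A$ be sufficiently large depending on $\eta$. Then
\[
\PP\big(U>-A^{-1-4\eta}\big)\le A^{-1+5\eta}.
\]
\end{lemma}

\begin{proof}
Constants $C$ in this proof depend only on $\eta$. By \eqref{eq:w}, the series
\[
W(x):=\sum_{n\in\Z}w(n)e(nx)=1+2\sum_{n=1}^\infty w(n)\cos(2\pi nx)
\]
converges in $L_2(\T)$. We show that $W$ is small away from the origin. Fix an integer $j>1/\eta$. The $n$-th Fourier coefficient of $(1-e(x))^jW(x)$ is the $j$-th backward difference of $w$ at $n$, which equals
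\[
\int_{[0,1]^j}w^{(j)}(n-t_1-\dots-t_j)\,\mathrm{d}t_1\cdots\mathrm{d}t_j .
\]
The moduli of these coefficients sum to at most $\int_\R|w^{(j)}|\le CA^{1-j}$. Since $|1-e(x)|\ge4\|x\|$, we obtain, for large $A$,
\begin{equation}\label{eq:Wsmall}
|W(x)|\le CA^{1-j\eta}\le\tfrac1{10}\qquad\text{for almost all $x$ with }\|x\|\ge A^{-1+\eta}.
\end{equation}

Next, we set $c:=\lambda*w=\iota*m$ and
\[
V(x):=-\sum_{n=1}^\infty c(n)\cos(2\pi nx)=\frac12\sum_{k\le K^3}\lambda(k)\big(1-W(kx)\big).
\]
Let $E$ be the set of all $x$ with $\|kx\|<A^{-1+\eta}$ for some $1\le k\le K^3$. Then $\PP(E)\le2A^{-1+4\eta}$. We have $\sum_k\lambda(k)=-\log K+\mathcal O(1)$ and $\sum_k|\lambda(k)|=3\log K+\mathcal O(1)$. Hence, \eqref{eq:Wsmall} gives
\begin{equation}\label{eq:Vneg}
V(x)\le-\tfrac7{20}\log K+\mathcal O(1)\le-2\qquad\text{for almost all }x\notin E .
\end{equation}

It remains to compare $SU$ with $V$. By \eqref{eq:phi},
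\[
SU(x)=-\sum_{n=1}^\infty\tilde c(n)\cos(2\pi nx),\qquad
\tilde c(n):=\sum_{k\mid n,\ n/k\le X}\frac{m(n/k)}{k}.
\]
For $n\le X$, we have $\tilde c(n)=c(n)$. For all $n$, Lemma~\ref{lem:positive} and \eqref{eq:w} yield $|\tilde c(n)|\le2\tau(n)w(n)$, and $c=\lambda*w$ yields $|c(n)|\le\tau(n)w(n)$. Using Parseval's identity, \eqref{eq:divisor} and \eqref{eq:w}, we get
\[
\|SU-V\|_2^2\le C\sum_{n>X}\tau(n)^2w(n)^2\le CA^2\sum_{n>X}n^{-2+3\eta}\le CA^{-2+12\eta}\le\frac CA .
\]
Thus, $\PP(|SU-V|>1)\le C/A$. Together with \eqref{eq:Vneg}, this shows $SU\le-1$ outside a set of measure at most $2A^{-1+4\eta}+C/A\le A^{-1+5\eta}$. The assertion follows from $S\le A^{1+4\eta}$.
\end{proof}

Next, we control the denominators and the random choice of the generators at the same time.

\begin{lemma}\label{lem:fluct}
Let $\eta$ and $A$ be as in Lemma~\ref{lem:mean}, $u:=A^{-1-4\eta}$, and $q\ge2$. Let $M_1,\ldots,M_L>X$ be distinct primes. We draw $z_1,\ldots,z_L\in\{1,\ldots,X\}$ with probabilities $m(z)/S$ and $x\in\T$ uniformly, all independently. Then the set $I$ in \eqref{eq:I} satisfies
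\[
\PP\big(\log|p_I(x)|\ge-uL/4\big)\le A^{-1+5\eta}+C_q\,(u\sqrt L)^{-q},
\]
where $C_q$ depends only on $q$.
\end{lemma}

\begin{proof}
We write $x=(y+j)/M$, where $y\in[0,1)$ and $j\in\{0,\ldots,M-1\}$ are independent and uniformly distributed. By \eqref{eq:product}, we have almost surely
\[
\log|p_I(x)|=\sum_{\ell=1}^LY_\ell,\qquad
Y_\ell:=\varphi(z_\ell y)-\varphi\Big(\frac{z_\ell(y+j)}{M_\ell}\Big).
\]
The variable $Y_\ell$ depends only on $y$, $z_\ell$ and $j\bmod M_\ell$. By the Chinese remainder theorem, the residues $j\bmod M_\ell$ are independent and uniformly distributed. Therefore, $Y_1,\ldots,Y_L$ are conditionally independent given $y$.

Since $z_\ell$ is coprime to $M_\ell$, identity \eqref{eq:phisum} shows that the average of $\varphi(z_\ell(y+j)/M_\ell)$ over $j$ is $\varphi(z_\ell y)/M_\ell$. Averaging over $z_\ell$ as well, we obtain
\[
\EE(Y_\ell\mid y)=(1-1/M_\ell)\,U(y).
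\]
For fixed $z_\ell$, both arguments of $\varphi$ in $Y_\ell$ are non-zero integer multiples of $x$ modulo one. Hence, $(\EE|Y_\ell|^q)^{1/q}\le2\|\varphi\|_q$. We set $\xi_\ell:=Y_\ell-\EE(Y_\ell\mid y)$, so that $(\EE|\xi_\ell|^q)^{1/q}\le4\|\varphi\|_q$. Applying \eqref{eq:mz} conditionally on $y$ and then integrating over $y$ gives $\EE|\sum_\ell\xi_\ell|^q\le C_qL^{q/2}$. By Markov's inequality, with a new constant,
\[
\PP\Big(\sum_{\ell=1}^L\xi_\ell\ge uL/4\Big)\le C_q\,(u\sqrt L)^{-q}.
\]
If this event does not occur and $U(y)\le-u$, then $\log|p_I(x)|<-uL/2+uL/4$. Lemma~\ref{lem:mean} completes the proof.
\end{proof}

Now we insert the parameters of Algorithm~\ref{alg}.

\begin{theorem}\label{thm:small}
For every $\gamma\in(0,1/2)$, there is an $s_0$ such that for all $s\ge s_0$ and all $\delta\in(0,1)$,
\[
\frac{\log(1/\delta)}{\log(s/\delta)}\le\DD(s,\delta)\le\frac{\max\{\log(1/\delta),\sqrt{\log s}\}}{(\log s)^{1-\gamma}}.
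\]
The upper bound is achieved for $d=1$ by a set with $0\in I\subset\{0,\ldots,s-1\}$. In particular, \eqref{eq:sharp} holds.
\end{theorem}

\begin{proof}
The lower bound follows from Lemma~\ref{lem:jensen} and $\|p_I\|_\infty\le s$.

In the notation of Algorithm~\ref{alg}, the upper bound is $\theta T^{-1+12\eta}$. It is trivial for $\theta>T^{1-\gamma}$. Otherwise, let $s$ be large. The definition of $A$ and \eqref{eq:A} give
\[
u=A^{-1-4\eta}\ge\theta\,T^{-1+3\eta},\qquad
A^{-1+5\eta}\le2\theta\,T^{-1+5\eta}\,T^{5\eta/2}\le\theta\,T^{-1+8\eta}.
\]
Since $L\ge T/(8\log T)$ and $\theta\ge\sqrt T$, we get $uL/4\ge\theta\ge\log(1/\delta)$ and $u\sqrt L\ge T^{2\eta}$. We apply Lemma~\ref{lem:fluct} with $q:=1/\eta$. It shows that the measure of $\{|p_I|\ge\delta\}$, averaged over the generators, is at most
\[
\theta\,T^{-1+8\eta}+C_qT^{-2}\le\theta\,T^{-1+12\eta}.
\]
Hence, some output of Algorithm~\ref{alg} satisfies the claimed bound. Its frequencies lie in the stated range by Lemma~\ref{lem:size}.
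\end{proof}

\subsection{Approximation of measurable functions}\label{sec:dense}

If we remove the constant term from a small idempotent, we obtain an approximation of $-1$. This allows us to form differences by adding frequencies.

\begin{theorem}\label{thm:dense}
Let $d\in\N$, $f\in\HH_d$, $\eps>0$, and $N\in\N$. Then there is a finite non-empty set $I\subset\{N,N+1,\ldots\}^d$ with
\[
\PP(|p_I-f|>\eps)\le\eps .
\]
\end{theorem}

\begin{proof}
Let $\CC_d$ be the set of all $f\in\HH_d$ for which the assertion holds for every $\eps$ and $N$. This set is closed in $\HH_d$. It is invariant under multiplication by $e(\bk\cdot\bx)$, $\bk\in\Z^d$, since we may shift the frequencies. It is also closed under addition, since the second index set can be chosen beyond the first one.

We start with $d=1$. For $0<\eps<1$, Theorem~\ref{thm:small} provides a set with $0\in I\subset\N\cup\{0\}$ and $\PP(|p_I|\ge\eps)\le\eps$. Clearly, $I\ne\{0\}$. For $J:=\{Nk\colon k\in I\setminus\{0\}\}$, we have $p_J(x)=p_I(Nx)-1$. This shows $-1\in\CC_1$. By the invariance properties, $-p_J\in\CC_1$ for every idempotent $p_J$. Letting $p_J$ tend to $-1$, we obtain $1\in\CC_1$. Consequently, $\CC_1$ contains all trigonometric polynomials with integer coefficients.

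Next, we show that $\CC_1$ contains each real constant $a$. We use the classical rounding argument for integer polynomials, cf.\ \cite{Fe}. Let $0<\eps<1/2$, let $p_I$ be as above, and let $n:=\max I$. We choose $l\in\N$ with $n2^{-l}\le\eps$. Since $a/p_I^{\,l}\in\HH_1$, there is a trigonometric polynomial $g$ with real coefficients and $\PP(|g\,p_I^{\,l}-a|>\eps)\le\eps$. Repeated polynomial division by $p_I$ yields a finite expansion
\[
g(x)\,p_I(x)^l=e(-hx)\sum_{j\ge l}\sum_{k=0}^{n-1}a_{j,k}\,e(kx)\,p_I(x)^j,\qquad a_{j,k}\in\R,
\]
for some $h\in\N$. We round each $a_{j,k}$ to a nearest integer. The result has integer coefficients, and on the set $\{|p_I|\le1/2\}$, it differs from $g\,p_I^{\,l}$ by at most $\frac n2\sum_{j\ge l}2^{-j}\le\eps$. Thus, it is within $2\eps$ of $a$ outside a set of measure $2\eps$. This proves $a\in\CC_1$.

For general $d$, we substitute $x_1+\dots+x_d$ for $x$ and find that $\CC_d$ contains all real constants. Hence, it contains all trigonometric polynomials with real coefficients, which are dense in $\HH_d$.
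\end{proof}

The value $0$ need not be available as a coefficient. The next result covers Littlewood polynomials, $\mathcal A=\{-1,1\}$, and it holds for the full sequence of degrees.

\begin{corollary}\label{cor:littlewood}
Let $\mathcal A\subset\C$, and assume one of the following.
\begin{enumerate}
\item[(a)] The set $\mathcal A$ contains two distinct real numbers, and $f\in\HH_1$.
\item[(b)] The set $\mathcal A$ contains three non-collinear points, and $f\colon\T\to\C$ is measurable.
\end{enumerate}
Then there are $a_{n,k}\in\mathcal A$ such that $\sum_{k=0}^na_{n,k}\,e(kx)\to f(x)$ almost everywhere as $n\to\infty$.
\end{corollary}

\begin{proof}
Denote the given points by $a_0,a_1$ and, in case (b), $a_2$. In case (a), let $\mathcal V:=(a_1-a_0)\HH_1=\HH_1$. In case (b), let $\mathcal V:=(a_1-a_0)\HH_1+(a_2-a_0)\HH_1$. The latter space equals $\HH_1+\mathrm{i}\HH_1$ and hence consists of all measurable functions.

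We apply Theorem~\ref{thm:dense}, with disjoint index sets in case (b), and pass to a subsequence. Thus, every element of $\mathcal V$ is an almost everywhere limit of polynomials with positive frequencies and coefficients in $\mathcal A-a_0$. Since $\mathcal V$ is invariant under $x\mapsto-x$, the same holds with negative frequencies.

The function $v(x):=1/(1-e(x))$ belongs to $\HH_1$, and
\[
\sum_{k=0}^ne(kx)=v(x)+e(nx)\,\overline{v(x)} .
\]
We choose polynomials $P_j\to f-a_0v$ with positive frequencies and $Q_j\to-a_0\overline v$ with negative frequencies as described. Let $j=j(n)$ tend to infinity so slowly that the degrees of $P_j$ and $Q_j$ sum to less than $n$ for large $n$. Then
\[
g_n(x):=a_0\sum_{k=0}^ne(kx)+P_j(x)+e(nx)\,Q_j(x)
\]
has the required form, and $|g_n-f|\le|P_j-f+a_0v|+|Q_j+a_0\overline v|\to0$ almost everywhere.
\end{proof}

\begin{remark}
Every probability measure on $\R$ is the distribution of a real even function $f$ on $\T$. For $I\subset\N$ and $n>2\max I$, the Cayley graph of $\Z/n\Z$ with generators $\pm I$ is a simple graph with eigenvalues $2\operatorname{Re}p_I(j/n)$, $0\le j<n$. We approximate $f/2$ by $p_I$ and let $n\to\infty$. This shows that every probability measure on $\R$ is a weak limit of eigenvalue distributions of circulant graphs, without any rescaling of the eigenvalues.
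\end{remark}

\subsection{Series with two coefficient values}\label{sec:series}

In order to represent $f$ by a single series, we correct the approximation successively and control a maximal function of each correction. This scheme and the multiplication by a contracted polynomial come from the classical representation theorems, cf.\ \cite{Me,KK,KO}. The additional step is to replace each coefficient of that polynomial by a block of frequencies from Theorem~\ref{thm:dense}.

For a trigonometric polynomial $g$ on $\T$, we set $S_\nu g(x):=\sum_{|k|\le\nu}\hat g_k\,e(kx)$ and
\[
\MM_1g(x):=\sup_{0\le\rho\le1}\Big|\sum_k\hat g_k\,\rho^{|k|}e(kx)\Big|,\qquad
\MM_2g(x):=\sup_{n\in\N}\frac1n\sum_{\nu=1}^n|S_\nu g(x)| .
\]
Both functions are at least $|g(x)|$.

\begin{lemma}\label{lem:block}
Let $i\in\{1,2\}$, $f\in\HH_1$, $0<\eps<1/2$, and $N\in\N$. There is a finite non-empty set $I\subset\{k\in\Z\colon|k|\ge N\}$, with $I\subset\N$ if $i=1$, such that
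\[
|p_I-f|\le2\eps^2\qquad\text{and}\qquad\MM_ip_I\le|f|/\eps+2\eps^2
\]
hold outside a set of measure at most $4\eps$.
\end{lemma}

\begin{proof}
Choose $B\ge1$ with $\PP(|f|>B)\le\eps$, and set $\eps':=\eps^2/B$. We first find a polynomial $h(y)=\sum_{k\in H}h_ke(ky)$ with real coefficients and $0\notin H$ such that, for $\|y\|\ge\eps$,
\begin{equation}\label{eq:h}
|h(y)-1|\le\eps'\qquad\text{and}\qquad
\begin{cases}
\MM_1h(y)\le1/\eps\text{ with }H\subset\N,&\text{if }i=1,\\
\sup_{\nu\ge0}|S_\nu h(y)|\le1/\eps,&\text{if }i=2.
\end{cases}
\end{equation}

For $i=1$, consider the sector $\Sigma:=\{\rho e(y)\colon0\le\rho\le1,\ \|y\|\ge\eps\}$ and the principal branch of $\psi(\zeta):=(-\zeta)^{\eps'/(2\pi)}$, with $\psi(0):=0$. We have $|\psi|\le1$ on $\Sigma$ and $|\psi-1|\le\eps'/2$ on the arc of $\Sigma$. By Mergelyan's theorem, there is a polynomial $P$ with $|P-\psi|\le\eps'/4$ on $\Sigma$. Since $\psi(\bar\zeta)=\overline{\psi(\zeta)}$, this bound remains valid when we replace the coefficients of $P$ by their real parts. Deleting the constant term increases the error to at most $\eps'/2$. Now $h(y):=P(e(y))$ satisfies \eqref{eq:h}, because $1+\eps'/2\le1/\eps$.

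For $i=2$, we take $h:=1-F_n$, where
\[
F_n(y):=\sum_{|k|<n}\Big(1-\frac{|k|}n\Big)e(ky),\qquad 0\le F_n(y)\le\frac1{4n\|y\|^2},
\]
is the Fej\'er kernel and $n$ is large. Summation by parts gives $|S_\nu h(y)|\le2/|\sin\pi y|\le1/\|y\|$.

By Theorem~\ref{thm:dense}, there are $D\in\N$ and non-empty sets $J_k\subset\{1,\ldots,D\}$, $k\in H$, with
\begin{equation}\label{eq:blocks}
\sum_{k\in H}|p_{J_k}(x)-h_kf(x)|\le\eps^2
\end{equation}
outside a set of measure $\eps$. For an integer $R>2D+N$, we define the disjoint union
\[
I:=\bigcup_{k\in H}(kR+J_k).
\]
Its cardinality does not depend on $R$, so we may assume $6D|I|/R\le\eps^2$. Let $x$ satisfy \eqref{eq:blocks}, $|f(x)|\le B$, and $\|Rx\|\ge\eps$. This excludes a set of measure at most $4\eps$. Then $|p_I(x)-f(x)h(Rx)|\le\eps^2$, and the first estimate follows from \eqref{eq:h}.

Let $i=1$. For $k\in H$ and $l\in J_k$, we have $|\rho^{kR+l}-\rho^{kR}|\le D\rho^R(1-\rho)\le D/R$. Therefore,
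\[
\MM_1p_I(x)\le|f(x)|\,(\MM_1h)(Rx)+\eps^2+D|I|/R\le|f(x)|/\eps+2\eps^2 .
\]

Let $i=2$. If $\nu$ has distance greater than $D$ from all positive multiples of $R$, then
\[
S_\nu p_I(x)=\sum_{k\in H,\ |k|\le\nu/R}e(kRx)\,p_{J_k}(x),
\]
and this has modulus at most $|f(x)|/\eps+\eps^2$. The number of remaining $\nu\in\{1,\ldots,n\}$ is at most $(2D+1)\cdot2n/R\le6Dn/R$, since $kR-D\le n$ implies $k\le2n/R$ for $k\in\N$. For these $\nu$, we use $|S_\nu p_I|\le|I|$. They contribute at most $\eps^2$ to each average in $\MM_2p_I(x)$.
\end{proof}

\begin{theorem}\label{thm:series}
Let $f\in\HH_1$.
\begin{enumerate}
\item[(1)] There is an infinite set $I\subset\N$ such that
\[
\lim_{\rho\uparrow1}\sum_{k\in I}\rho^ke(kx)=f(x)\qquad\text{almost everywhere}.
\]
\item[(2)] There is an infinite set $I\subset\Z$ such that
\[
\lim_{n\to\infty}\frac1n\sum_{\nu=1}^n\Big|\sum_{k\in I,\ |k|\le\nu}e(kx)-f(x)\Big|=0\qquad\text{almost everywhere}.
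\]
\end{enumerate}
Moreover, $f$ is almost everywhere the radial limit of a power series, and the Ces\`aro sum of a trigonometric series, all of whose coefficients are $\pm1$.
\end{theorem}

\begin{proof}
We prove part $(i)$ for $i\in\{1,2\}$. Set $f_1:=f$ and $\eps_j:=2^{-j-1}$. Given $f_j\in\HH_1$, we apply Lemma~\ref{lem:block} with $\eps_j$ and with $N$ larger than the moduli of all frequencies used before. We call the resulting set $I_j$ and put $f_{j+1}:=f_j-p_{I_j}$. Let $I$ be the union of the disjoint sets $I_j$.

By the Borel--Cantelli lemma, almost every $x$ lies in only finitely many exceptional sets. For such $x$ and large $j$, we have $|f_j(x)|\le2\eps_{j-1}^2=8\eps_j^2$, and hence $\MM_ip_{I_j}(x)\le8\eps_j+2\eps_j^2$. Consequently,
\[
\sum_{j=1}^\infty p_{I_j}(x)=f(x)\qquad\text{and}\qquad\sum_{j=1}^\infty\MM_ip_{I_j}(x)<\infty .
\]
For $i=1$, the series over $j$ of the blocks $\sum_{k\in I_j}\rho^ke(kx)$ thus converges uniformly in $\rho\in[0,1]$, which proves (1). For $i=2$, the average in (2) is at most
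\[
\sum_{j=1}^\infty\frac1n\sum_{\nu=1}^n|S_\nu p_{I_j}(x)-p_{I_j}(x)| .
\]
The $j$-th term tends to zero as $n\to\infty$ and is bounded by $2\MM_2p_{I_j}(x)$. Dominated convergence proves (2).

For the last assertion, we apply (1) to $(f+v)/2$, where $v(x)=1/(1-e(x))$, and (2) to $f/2$. We use the coefficients $2\cdot1_I(k)-1$ for $k\ge0$ and $k\in\Z$, respectively. The claim follows since $\sum_{k\ge0}\rho^ke(kx)\to v(x)$ and $F_n(x)\to0$ for $x\ne0$.
\end{proof}

\subsection{Number of detection iterations}\label{sec:sfft}

Theorem~\ref{thm:small} yields the following lower bound for the method described in Section~\ref{sec:pre:detection}.

\begin{corollary}\label{cor:sfft}
Let $1/2\le\beta<1$ and $0<\gamma<1-\beta$. For all sufficiently large $n$, there is an idempotent $p$ on $\T^{n+1}$ with at most $n^2$ frequencies, all in $\{0,\ldots,n\}^{n+1}$, with the following property. If
\[
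\delta\ge\exp\big(-(\log n)^\beta\big)\qquad\text{and}\qquad r\le(\log n)^{2-\beta-\gamma},
\]
then \cite[Algorithm~3]{KPV} finds all frequencies of $p$ with probability at most $\exp(-\sqrt n)$.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:small}, there is a set $I\subset\{0,\ldots,n-1\}$ such that $P:=\PP(|p_I|\ge\delta)$ is at most $(\log n)^{\beta-1+\gamma/2}\le1/2$ for all admissible $\delta$. We set
\[
p(\bx):=\sum_{k=1}^ne(kx_1)\,p_I(x_{k+1}).
\]
The first step of the algorithm misses the component $k$ if $|p_I(x_{k+1})|<\delta$ at all $r$ points. These $n$ events are independent, and each has probability $(1-P)^r\ge\exp(-2Pr)\ge n^{-1/2}$ for large $n$. Hence, the success probability is at most $(1-n^{-1/2})^n\le\exp(-\sqrt n)$.
\end{proof}

For $\delta=\exp(-(\log n)^\beta)$, the exponent $2-\beta$ is optimal. Indeed, by Lemma~\ref{lem:jensen} and the union bound in \cite[Lemma~4.4]{KPV}, any
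\[
r\ge\frac{\log(s/\delta)}{\log(1/\delta)}\,\log\frac{3ds}{\eps}
\]
suffices for $s$ coefficients of modulus one and failure probability $\eps$. Corollary~\ref{cor:sfft} concerns random evaluation points. If the coefficients are known to be positive, one can evaluate at the origin instead, cf.\ \cite[Remark~3.2]{KPV}.

\subsection{Discussion}

The natural stronger modes of convergence are impossible in our results. By Lemma~\ref{lem:jensen}, two distinct idempotents satisfy $\int|p_I-p_J|^q\ge1$ for every $q>0$. Thus, the idempotents are discrete in each space $L_q$, although they are dense in measure. Uniform convergence to zero on an arc is excluded by \cite{BE}. In Theorem~\ref{thm:series}(1), radial limits cannot be replaced by non-tangential limits for $f=0$, due to the uniqueness theorem in \cite{LP}. In Theorem~\ref{thm:series}(2), ordinary convergence on a set of positive measure would force the coefficients to tend to zero by the Cantor--Lebesgue theorem.

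Two quantitative questions remain open. For a fixed threshold $\delta\in(0,1)$, Theorem~\ref{thm:small} only gives
\[
\frac{c_\delta}{\log s}\le\DD(s,\delta)\le(\log s)^{-1/2+o(1)} .
\]
The exponent $1/2$ comes from the fluctuations of order $\sqrt L$ in Lemma~\ref{lem:fluct}, and we do not know whether it can be improved. Moreover, Corollary~\ref{cor:littlewood} provides no rate for Littlewood polynomials.

The number $s_0$ in Theorem~\ref{thm:small} is very large, since it depends on the divisor bound \eqref{eq:divisor}. Our results therefore do not conflict with the good behavior that was observed in \cite{KPV} for sparsities of practical size.

\section{Conclusion}\label{sec:conc}

We constructed sums of distinct exponentials that are very small on almost the whole torus, using sums of rank-1 lattices of distinct prime sizes as frequency index sets. For the thresholds in \eqref{eq:sharp}, they attain the bound from Jensen's formula up to a factor $(\log s)^{o(1)}$. Hence, no restriction on the values of the non-zero Fourier coefficients gives a detection probability that is bounded below independently of the sparsity, when the threshold is a fixed fraction of their smallest modulus. The same construction shows that polynomials and series with coefficients $0$ and $1$, or $\pm1$, represent all measurable functions that have the symmetry imposed by real coefficients.

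\end{document}
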